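# Moment bounds for integrals of multivariate exponentials: Factorial convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the convergence rate of the semidefinite bounds of Bertsimas, Doan and Lasserre for $\int_\Omega g\,e^h$, where $g,h$ are polynomials and $\Omega$ is given by iterated polynomial limits. In every dimension, either both bounds are eventually exact, or both errors at order $r$ equal $r^{-2r/\gamma}$ up to a factor exponential in $r$. The exponent $\gamma$ is rational, and for affine limits it is an integer not exceeding $\deg h$. For normal probabilities of boxes containing the origin, the errors are $((e\tau+o(1))/r)^r$ with an explicit constant $\tau$.

*Keywords:* Moment relaxation; Multivariate exponentials; Convergence rate; Semidefinite programming

## 1. Introduction

Many probabilities in statistics are integrals of a polynomial times the exponential of a polynomial. Bertsimas, Doan and Lasserre [2] enclose such integrals between the values of two semidefinite programs, which combine integration by parts with positivity of moment matrices of order $r$. Their main theorem states that both values tend to the integral. It is proved there for a bivariate box, after a priori bounds on the masses are added to the programs. The proof is by compactness and gives no rate.

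Rates have since been obtained for related hierarchies. For volume computation, Korda and Henrion [6] proved logarithmic rates. Schlosser, Tacchi and Lazarev [11] proved polynomial rates, also in the presence of the Stokes constraints studied in [7,12]. Henrion and Lasserre [5] recently obtained an exponential rate for sublevel sets of positive quasi-homogeneous polynomials, and Schlosser and Tacchi [10] a superpolynomial rate for an exit location problem on the ball. Similar semidefinite bounds have been studied numerically for Feynman integrals [4,13]. These works treat other sets and other relaxations. We know of no earlier rate for the hierarchy of [2].

### 1.1. Contributions and paper outline

We show that the hierarchy of [2] converges faster than every exponential, and we prove matching lower bounds for every instance.

1. In Section 2, we state the relaxation in $n$ variables and attach to it a finite family of entire functions.
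2. In Section 3, we prove the main result, Theorem 1. With no added bound constraints, either convergence is finite, or both errors lie between $C^{-r}r^{-2r/\gamma}$ and $C^rr^{-2r/\gamma}$ for all large $r$. Here $\gamma$ is the largest order of growth of those entire functions.
3. In Section 4, we treat the two distributions used in [2]. For normal probabilities of boxes containing the origin, we also find the exact constant.

Bounding the error from above by approximating a regular dual solution follows the strategy of [6,11,12]. The growth analysis uses Bernstein's theory of holonomic modules [1,3] and a version of the Perron–Kreuser theorem (see [8]). Our results describe this hierarchy; we do not claim that it outperforms other integration methods.

## 2. Moment framework

Write $x[k]=(x_1,\dots,x_k)$ and let $b_k^-,b_k^+\in\mathbb R[x[k-1]]$ for $k=1,\dots,n$. Let $\Omega_0$ be a point and
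$$\Omega_k=\{x[k]: x[k-1]\in\Omega_{k-1},\ b_k^-\le x_k\le b_k^+\}.$$
We assume throughout that $b_k^-\le b_k^+$ on $\Omega_{k-1}$ and that $b_k^-\ne b_k^+$ as polynomials. By induction, each $\Omega_k$ is compact and has nonempty interior. For $g,h\in\mathbb R[x]$ and $\Omega=\Omega_n$, we consider
$$\rho=\int_\Omega g(x)e^{h(x)}\,dx. \tag{1}$$
The limits are *affine* if all $b_k^\pm$ have degree at most one. This case includes boxes and the order statistic sets $\{a\le x_1\le\dots\le x_n\le b\}$. The letter $C$ denotes positive constants, which may change from line to line and do not depend on $r$ or on the running indices.

### 2.1. Integral formulation

A *node of level* $k\in\{1,\dots,n\}$ is a word $s$ of length $n-k$ in the letters $-,+$. Its children are $s-$ and $s+$. The empty word $\emptyset$ is the root. Words of length $n$ are *leaves*, and sums over nodes exclude them.

For a function $p$ of $x[k]$, let $p|_\pm$ be the result of substituting $x_k=b_k^\pm$. Put $h_\emptyset=h$ and $h_{s\pm}=h_s|_\pm$. At a node of level $k$, define
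$$L_s^*(q)=\int_{\Omega_k}q\,e^{h_s}\,dx,\qquad \mathcal D_sp=\partial_kp+p\,\partial_kh_s .$$
At a leaf, $h_s$ is a number and $L_s^*(q)=qe^{h_s}$ for $q\in\mathbb R$. Integration in $x_k$ shows that $L=L^*$ satisfies
$$L_s(\mathcal D_sp)=L_{s+}(p|_+)-L_{s-}(p|_-). \tag{2}$$

### 2.2. Moment relaxation

Let $\theta_0=1$ and $\theta_i=(b_i^+-x_i)(x_i-b_i^-)$. At a node of level $k$, let $V_{s,r}$ be the span of the monomials $x^\alpha$ with $\alpha_k\ge1$ for which $\mathcal D_sx^\alpha$ and $x^\alpha|_\pm$ have degree at most $2r$.

The unknowns of the relaxation of order $r\ge\frac12\deg g$ are linear functionals $L_s$ on the polynomials in $x[k]$ of degree at most $2r$, one for each node. At leaves, $L_s=L_s^*$. The constraints are
$$L_s(\theta_iq^2)\ge0\qquad(0\le i\le k,\ \deg\theta_iq^2\le2r), \tag{3a}$$
$$\text{relation (2) for all }p\in V_{s,r}. \tag{3b}$$
Let $Z_r^l$ and $Z_r^u$ be the infimum and supremum of $L_\emptyset(g)$. Since $L^*$ is feasible, the errors
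$$\varepsilon_r^l=\rho-Z_r^l,\qquad \varepsilon_r^u=Z_r^u-\rho$$
are nonnegative. They are nonincreasing in $r$, because feasible solutions restrict to feasible solutions of lower order.

For a bivariate box, this is problem (14) of [2], up to the convention for truncating degrees. That problem lies between our relaxations of orders $r-c$ and $r+c$ for a constant $c$, and such a shift affects none of our rates. For general $\Omega$, (3) is the direct extension, and our statements refer to it.

Put $m_k=\max(1,\deg b_k^-,\deg b_k^+)$. At level $k$, the *weight* of $x^\alpha$ is
$$|\alpha|_k=\alpha_1+\dots+\alpha_{k-1}+m_k\alpha_k.$$
The degrees of $\mathcal D_sx^\alpha$ and $x^\alpha|_\pm$ are at most $|\alpha|_k+\Delta$, where $\Delta=\max(0,\max_s\deg h_s)$. Conversely,
$$x^\alpha\in V_{s,r}\ \Longrightarrow\ |\alpha|_k\le2r+1. \tag{4}$$
Indeed, if one of $b_k^\pm$ is nonconstant, then one of $x^\alpha|_\pm$ has degree $|\alpha|_k$. Otherwise $m_k=1$ and $\deg\mathcal D_sx^\alpha\ge|\alpha|-1$.

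### 2.3. Dual functions

At a node of level $k$, define
$$S_sf=e^{-h_s}\int_0^{x_k}(fe^{h_s})(x[k-1],y)\,dy .$$
This is the unique solution of $\mathcal D_su=f$ that vanishes on $x_k=0$. The *dual functions* $u_s$ are defined recursively by
$$f_\emptyset=g,\qquad u_s=S_sf_s,\qquad f_{s\pm}=\pm u_s|_\pm . \tag{5}$$
They are entire and have real Taylor coefficients.

Define radii and a norm recursively by
$$R_k=1+\|b_k^-\|+\|b_k^+\|,\qquad \Big\|\sum_\alpha f_\alpha x^\alpha\Big\|=\sum_\alpha|f_\alpha|R^\alpha .$$
This norm is submultiplicative and finite on entire functions. It satisfies
$$\|f|_\pm\|\le\|f\|,\qquad \|S_sf\|\le R_ke^{2\|h\|}\|f\|. \tag{6}$$

We will use the following standard fact. Let $B$ be a fixed nondegenerate real box or closed complex polydisc.

**(N)** On polynomials of degree at most $j$, the norms $\|q\|$, $|q|_B=\max_B|q|$ and $\|q\|_{L^2(B)}$ agree within a factor $C^{j+1}$.

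This follows by expanding in products of Legendre polynomials, or in powers of $x$ minus the centre of $B$.

For an entire function $f$ of $x[k]$, let $f^{(j)}$ be the sum of its Taylor terms of weight $j$, and put $\|f\|_t=\sum_j\|f^{(j)}\|t^j$. For $\gamma>0$, we say that $f$ has *order at most* $\gamma$ if
$$\|f^{(j)}\|\le C^{j+1}j!^{-1/\gamma}\quad\text{for all }j.$$
This is equivalent to $\|f\|_t\le\exp(Ct^\gamma)$ for $t\ge1$. For one direction take $t=j^{1/\gamma}$; for the other use $z^j/j!\le e^z$.

We say that $f$ has *exact order* $\gamma$ if, in addition, there is $J$ with
$$\max_{1\le i\le J}\|f^{(j+i)}\|\ge C^{-j}j!^{-1/\gamma}\quad\text{for all large }j .$$
Polynomials are said to have exact order $0$.

Two kinds of degree will appear. Let $d_s$ be the largest weight of a monomial of $h_s$ that involves $x_k$, with $d_s=0$ if there is none. Next, give $x_1$ the degree $w_1=1$, give $x_k$ the degree $w_k=\max(1,\deg_wb_k^-,\deg_wb_k^+)$, and let $d=\deg_wh$, with $d=0$ for constant $h$. For affine limits, weights are ordinary degrees and $d=\deg h$.

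## 3. Convergence

We first compare the errors with the Taylor tails of the dual functions. We then determine the size of those tails.

### 3.1. Errors and Taylor tails

The first lemma is a quantitative form of the usual Archimedean argument.

**Lemma 1.** *There is $r_0\ge0$, equal to $0$ for affine limits, such that (3a) implies $|L_s(q)|\le L_s(1)\|q\|$ whenever $\deg q\le2(r-r_0)$.*

**Proof.** Let $Q_k$ be the set of sums of polynomials $\theta_iq^2$ with $i\le k$. We show by induction that $R_k^2-x_k^2\in Q_k$.

By the induction hypothesis and telescoping, $R^{2\alpha}-x^{2\alpha}\in Q_{k-1}$ for $\alpha\in\mathbb N^{k-1}$. For $b\in\mathbb R[x[k-1]]$, Lagrange's identity shows that
$$\|b\|\sum_\alpha|b_\alpha|R^{-\alpha}x^{2\alpha}-b^2$$
is a sum of squares. Hence $\|b\|^2-b^2\in Q_{k-1}$. The induction step now follows from
$$(b_k^-)^2+(b_k^+)^2-x_k^2=2\theta_k+(x_k-b_k^--b_k^+)^2 .$$

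Let $2r_0+2$ bound the degrees of all summands in these $n$ representations. For affine limits, all summands have degree at most $2$.

Multiplying the representations by squared monomials and applying (3a) gives $L_s(x^{2\beta})\le R^{2\beta}L_s(1)$ for $|\beta|\le r-r_0$. Every monomial of degree at most $2(r-r_0)$ is a product of two monomials of degree at most $r-r_0$. The Cauchy–Schwarz inequality finishes the proof. □

Given a family $p=(p_s)$ with $p_s\in V_{s,r}$, define its *residuals* at the nodes by
$$e_\emptyset=g-\mathcal D_\emptyset p_\emptyset,\qquad e_{s\pm}=\pm p_s|_\pm-\mathcal D_{s\pm}p_{s\pm}.$$
With $v_s=u_s-p_s$, definition (5) gives
$$e_\emptyset=\mathcal D_\emptyset v_\emptyset,\qquad e_{s\pm}=\mathcal D_{s\pm}v_{s\pm}\mp v_s|_\pm . \tag{7}$$
Each $v_s$ vanishes on $x_k=0$, so (7) is equivalent to
$$v_\emptyset=S_\emptyset e_\emptyset,\qquad v_{s\pm}=S_{s\pm}(e_{s\pm}\pm v_s|_\pm). \tag{8}$$

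**Lemma 2.** (a) *For every feasible $L$ and every family $p$,*
$$L_\emptyset(g)-\rho=\sum_s(L_s-L_s^*)(e_s).$$

(b) *Let $\mathcal N$ be a norm on the polynomials at each level. Suppose that $\mathcal N(\theta_iq^2)\le KL_s^*(\theta_iq^2)$ for all polynomials occurring in (3a). Then*
$$\min(\varepsilon_r^l,\varepsilon_r^u)\ge K^{-1}\min_p\sum_s\mathcal N(e_s).$$

**Proof.** For any family of functionals $\lambda$ that is zero at the leaves,
$$\sum_s\lambda_s(e_s)=\lambda_\emptyset(g)-\sum_s\big[\lambda_s(\mathcal D_sp_s)-\lambda_{s+}(p_s|_+)+\lambda_{s-}(p_s|_-)\big]. \tag{9}$$
Taking $\lambda=L-L^*$ proves (a).

For (b), let $\delta$ be the minimum in the statement. It is the distance from $0$ to the affine space of all residual families, in the norm $\sum_s\mathcal N(e_s)$. By the Hahn–Banach theorem, there is $\lambda$ with $|\lambda_s(q)|\le\mathcal N(q)$ and $\sum_s\lambda_s(e_s)=\delta$ for every $p$.

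By (9), $\lambda_\emptyset(g)=\delta$, and $\lambda$ satisfies (2) on each $V_{s,r}$ with zero values at the leaves. Thus $L^*\pm\lambda/K$ satisfy (3b). They satisfy (3a) by the hypothesis, and their objective values are $\rho\pm\delta/K$. □

**Lemma 3.** *There are constants $c,C$ such that, for all large $r$, every feasible $L$ satisfies $L_s(1)\le C$, and each $\varepsilon\in\{\varepsilon_r^l,\varepsilon_r^u\}$ satisfies*
$$C^{-r}\max_s\sum_{j>2r+1}\|u_s^{(j)}\|\ \le\ \varepsilon\ \le\ C\max_s\sum_{j>2r-c}j\,\|u_s^{(j)}\| . \tag{10}$$

**Proof.** Take $c=2r_0+\Delta$ and $p_s=\sum_{j\le2r-c}u_s^{(j)}$. Then $p_s\in V_{s,r}$, and for large $r$ the residuals have degree at most $2(r-r_0)$.

Let $E_r$ be the maximum on the right of (10). It tends to $0$ because the $u_s$ are entire. By (6) and (7), $\|e_s\|\le CE_r$. Put $M=\max_sL_s(1)$ and $M^*=\max_sL_s^*(1)$, the maxima being over nodes. Lemmas 1 and 2(a) give
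$$|L_\emptyset(g)-\rho|\le C(M+M^*)E_r. \tag{11}$$

The subtree below any node $s$ is itself an instance of (3), with data $\Omega_k$ and $h_s$. Apply (11) to that instance with $g=1$. We obtain $|L_s(1)-L_s^*(1)|\le\eta_r(M+M^*)$ for all nodes, where $\eta_r\to0$ independently of $L$. Once $\eta_r\le\frac12$, this gives $M\le3M^*$. The upper bound in (10) then follows from (11).

For the lower bound, choose a box $B\subset\Omega_k$ on which $\theta_1,\dots,\theta_k$ are positive. By (N), the polynomials in (3a) satisfy
$$\|\theta_iq^2\|\le C\|q\|^2\le C^r\int_Bq^2\,dx\le C^rL_s^*(\theta_iq^2).$$
So Lemma 2(b) applies with $\mathcal N=\|\cdot\|$ and $K=C^r$.

For any family $p$, (6) and (8) give $\max_s\|v_s\|\le C\sum_s\|e_s\|$. By (4), $v_s$ and $u_s$ have the same terms of weight greater than $2r+1$. Hence $\|v_s\|\ge\sum_{j>2r+1}\|u_s^{(j)}\|$, and the lower bound follows. □

### 3.2. Growth of the dual functions

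The next lemma is a form of the Perron–Kreuser theorem, which is usually stated for upper limits (see [8]). We need a lower bound in every window of indices, so we include a proof.

**Lemma 4.** *Let $(a_j)$ be a complex sequence that is not eventually zero. Suppose that $\sum_{i=0}^JP_i(j)a_{j+i}=0$ for all large $j$, where the $P_i$ are polynomials and $P_0,P_J\ne0$. Then there are $\kappa\in\mathbb Q$ and $C$ such that, for all large $j$,*
$$|a_j|\le C^jj!^\kappa,\qquad \max_{1\le i\le J}|a_{j+i}|\ge C^{-j}j!^\kappa .$$

**Proof.** Necessarily $J\ge1$. Say that a positive sequence $W$ has *index* $\iota$ if, for all $j$ from some $j_0$ on, $P_\iota(j)\ne0$ and
$$\sum_{i\ne\iota}|P_i(j)|W_{j+i}\le\tfrac12|P_\iota(j)|W_{j+\iota}. \tag{12}$$
Then $y_j=|a_j|/W_j$ satisfies $y_{j+\iota}\le\frac12\max_{0\le i\le J,\,i\ne\iota}y_{j+i}$ for $j\ge j_0$. This has two consequences.

(A) If $y$ is bounded, then $\sup_{j\ge j_0}y_j\le\max_{j_0\le j<j_0+\iota}y_j$, where an empty maximum is $0$. Indeed, every later term is at most half the supremum. In particular, $\iota=0$ forces $y$ to be unbounded.

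(B) If $y$ is unbounded, then $\iota<J$ and $\max_{1\le i\le J}y_{j+i}\ge1$ for all large $j$. To see this, call a term a record if it exceeds all earlier terms. A record with large index is at most half of some term among the next $J-\iota$. So $\iota<J$, and from some point on the records are at least $1$ and at most $J$ steps apart.

Consider the convex piecewise linear function $\kappa\mapsto\max_{P_i\ne0}(\deg P_i+\kappa i)$. Its slopes increase from $0$ to $J$, and its breakpoints $\kappa_1<\dots<\kappa_q$ are rational. Put
$$W_j^{\nu,\pm}=\Lambda^{\pm j}j!^{\kappa_\nu},\qquad\text{so that}\qquad W^{\nu,\pm}_{j+i}/W^{\nu,\pm}_j\sim\Lambda^{\pm i}j^{\kappa_\nu i}.$$
Fix $\Lambda$ large. Then $W^{\nu,+}$ has index equal to the slope just right of $\kappa_\nu$, and $W^{\nu,-}$ has index equal to the slope just left of it. Moreover, (12) holds for these sequences with $\frac14$ in place of $\frac12$.

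By (B), $a/W^{q,+}$ is bounded. Let $\nu$ be minimal such that $a/W^{\nu,+}$ is bounded. We claim that $a/W^{\nu,-}$ is unbounded. For $\nu=1$ this follows from (A).

Let $\nu>1$ and suppose the claim fails. The sequences $W=W^{\nu-1,+}$ and $W'=W^{\nu,-}$ have the same index $\iota$. Choose $j_0$ so that, for $j\ge j_0$, both satisfy (12) with $\frac14$ and $W_{j+1}/W_j\le W'_{j+1}/W'_j$. For $m\ge j_0+J$, define
$$W_j^{[m]}=W_j\quad(j\le m),\qquad W_j^{[m]}=W_mW'_j/W'_m\quad(j\ge m).$$
Its successive ratios lie between those of $W$ and $W'$. Compare the terms $i<\iota$ of (12) with those for $W$, and the terms $i>\iota$ with those for $W'$. This shows that $W^{[m]}$ satisfies (12) for all $j\ge j_0$.

The sequence $a/W^{[m]}$ is bounded, so (A) gives
$$|a_m|/W_m\le\max_{j_0\le j<j_0+J}|a_j|/W_j .$$
As $m$ is arbitrary, $a/W^{\nu-1,+}$ is bounded, contrary to the choice of $\nu$. This proves the claim.

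Take $\kappa=\kappa_\nu$. The upper estimate is the boundedness of $a/W^{\nu,+}$, and the lower estimate is (B) for $W^{\nu,-}$. □

**Lemma 5.** *Each $u_s$ has an exact order $\gamma_s$. It is rational, and $0\le\gamma_s\le d$.*

**Proof.** *Step 1: order at most $d$.* For $t\ge1$, let $\|\cdot\|'_t$ be the norm with radii $R_it^{w_i}$. Since $\|b_k^\pm\|'_t\le R_kt^{w_k}$, substitution does not increase this norm. In particular $\|h_s\|'_t\le\|h\|t^d$. Applying (5) at most $n$ times, and using $w_i\ge1$ and $w_k\ge m_k$, we get
$$\|u_s\|_t\le\|u_s\|'_t\le Ct^C\exp(2n\|h\|t^d).$$
So $u_s$ has order at most $d$, and it is a polynomial if $d=0$.

*Step 2: a recurrence along each curve.* Fix $\xi\in\mathbb C^k$ and put
$$\varphi(z)=u_s(\xi_1z,\dots,\xi_{k-1}z,\xi_kz^{m_k})=\sum_ju_s^{(j)}(\xi)z^j .$$
Rescaling each integration in (5) to $[0,1]$ gives
$$\varphi(z)=\int_{[0,1]^m}P(z,y)e^{Q(z,y)}\,dy$$
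for some $m$ and polynomials $P,Q$. Such integrals satisfy linear differential equations with polynomial coefficients (compare [9]). We recall why.

Let $\mathbb K=\mathbb C(z)$. Bernstein's theorem [1; 3, Ch. 1] states that, for a holonomic module $\mathcal M$ over the Weyl algebra over a field of characteristic zero, $\mathcal M/\sum_i\partial_i\mathcal M$ is finite-dimensional. For the holonomic module $\mathbb K[y]e^Q$, this says that
$$\dim_{\mathbb K}\ \mathbb K[y]\Big/\sum_i(\partial_{y_i}+\partial_{y_i}Q)\mathbb K[y]<\infty .$$
Let $I_Q$ be the $\mathbb K$-space of integrals $\int_{[0,1]^m}Pe^Q\,dy$ with $P\in\mathbb K[y]$. If $P$ lies in the subspace being factored out, its integral is a sum of integrals of the same kind over the facets of the cube. By induction on $m$, $I_Q$ is finite-dimensional.

The space $I_Q$ is closed under $d/dz$, so $\varphi,\varphi',\varphi'',\dots$ are linearly dependent over $\mathbb K$. Comparing Taylor coefficients, the sequence $u_s^{(j)}(\xi)$ is either eventually zero or satisfies the hypothesis of Lemma 4.

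*Step 3: uniformity in $\xi$.* For $N\in\mathbb N$, let $F_N$ be the set of $\xi$ with $u_s^{(j)}(\xi)=0$ for all $j>N$. For $\kappa\in\mathbb Q$, let $F_{N,\kappa}$ be the set of $\xi$ for which the conclusion of Lemma 4 holds with exponent $\kappa$, and $|u_s^{(j)}(\xi)|\le N^{j+1}j!^\kappa$ for all $j$.

These countably many sets cover $\mathbb C^k$. By Baire's theorem, the closure of one of them contains a polydisc $B$.

If that set is $F_N$, then $u_s$ is a polynomial. If it is $F_{N,\kappa}$, then continuity and (N) give $\|u_s^{(j)}\|\le C^{j+1}j!^\kappa$. Any single point $\xi\in F_{N,\kappa}$ supplies the lower estimate, because $|u_s^{(j)}(\xi)|\le C^j\|u_s^{(j)}\|$. In this second case Step 1 forces $d>0$ and $\kappa\le-1/d$. Hence $u_s$ has exact order $-1/\kappa\le d$. □

**Lemma 6.** *If $f_s$ has order at most $\gamma'$ and $\gamma_s>\gamma'$, then $\gamma_s=d_s$.*

**Proof.** Increasing $\gamma'$ slightly, we may assume $\gamma'>0$. Drop the subscript $s$ from $u$ and $f$, and write $m=m_k$ and $\ell=d_s$.

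In the definition of $S_s$, we may replace $h_s$ by $H=h_s-h_s|_{x_k=0}$. Therefore
$$\|u\|_t\le R_kt^m\exp(2\|H\|t^\ell)\|f\|_t\qquad(t\ge1).$$
Thus $\gamma_s\le\max(\gamma',\ell)$, and so $\gamma_s\le\ell$.

Suppose that $\gamma_s<\ell$. The polynomial $\Pi=\partial_kH$ has nonzero top component $\Pi^{(\ell-m)}$. The terms of weight $j+\ell-m$ in $\mathcal D_su=f$ give
$$\Pi^{(\ell-m)}u^{(j)}=f^{(j+\ell-m)}-\sum_{i=1}^{\ell-m}\Pi^{(\ell-m-i)}u^{(j+i)}-\partial_ku^{(j+\ell)} .$$
Choose a closed polydisc $B$ on which $\Pi^{(\ell-m)}$ has no zero. Bernstein's inequality for polynomials on a disc gives $|\partial_kq|_B\le C(\deg q)|q|_B$. Hence, for $j\ge1$,
$$|u^{(j)}|_B\le C\Big(|f^{(j+\ell-m)}|_B+\sum_{i=1}^{\ell-m}|u^{(j+i)}|_B+j\,|u^{(j+\ell)}|_B\Big).$$

Fix $\beta$ with $\gamma_s<\beta<\ell$. By (N), the sequence $y_j=j!^{1/\beta}|u^{(j)}|_B$ is bounded. Multiply the last inequality by $j!^{1/\beta}$. Since $j^{-i/\beta}\to0$ and $j^{1-\ell/\beta}\to0$, we get, for large $j$,
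$$y_j\le\eta_j+\tfrac12\sup_{i>j}y_i,\qquad \eta_j=C^jj!^{1/\beta-1/\gamma'} .$$
The sequence $\eta_j$ is eventually decreasing. Taking suprema gives $\sup_{i\ge j}y_i\le2\eta_j$ for large $j$. By (N), $u$ has order at most $\gamma'$, which contradicts $\gamma_s>\gamma'$. □

### 3.3. Rate of convergence

**Theorem 1.** *Consider (1) under the assumptions of Section 2, and the relaxation (3) with no additional constraints. Let $\gamma=\max_s\gamma_s$, a rational number in $[0,d]$.*

(i) *For all large $r$, $Z_r^l$ and $Z_r^u$ are finite. For affine limits, the feasible set is then compact and both values are attained.*

(ii) *If $\gamma=0$, that is, if all dual functions are polynomials, then $Z_r^l=Z_r^u=\rho$ for all large $r$. Otherwise there is $C$ such that, for all large $r$,*
$$C^{-r}r^{-2r/\gamma}\le\rho-Z_r^l\le C^rr^{-2r/\gamma},\qquad C^{-r}r^{-2r/\gamma}\le Z_r^u-\rho\le C^rr^{-2r/\gamma}.$$

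(iii) *For affine limits, $\gamma$ is $0$ or one of the integers $d_s\le\deg h$.*

(iv) *If $g$ is not of the form $\partial_np+p\,\partial_nh$ with $p\in x_n\mathbb R[x]$, then $\gamma\ge d_\emptyset>0$. In particular, $\gamma=\deg h$ if the limits are affine, the highest-degree form of $h$ involves $x_n$, and $g\ne0$ has degree less than $\deg h$.*

**Proof.** (i) Finiteness follows from Lemma 3. For affine limits, Lemma 1 with $r_0=0$ and the bound $L_s(1)\le C$ show that the feasible set is bounded. It is also closed.

(ii) If $\gamma=0$, the right side of (10) vanishes for large $r$. If $\gamma>0$, Lemma 5 bounds the right side of (10) by
$$\sum_{j>2r-c}j\,C^{j+1}j!^{-1/\gamma}\le C^rr^{-2r/\gamma}.$$
At a node with $\gamma_s=\gamma$, the left side of (10) is at least $C^{-r}(2r+1)!^{-1/\gamma}$. Stirling's formula gives the claim.

(iii) For affine limits, $\|u_s|_\pm\|_t\le\|u_s\|_t$ for $t\ge1$, so $f_{s\pm}$ has order at most $\gamma_s$. Suppose $\gamma>0$, and choose a node of highest level with $\gamma_s=\gamma$. Either it is the root and $f_s=g$, or its parent has smaller order. In both cases Lemma 6 gives $\gamma=d_s$.

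(iv) The hypothesis says that $u_\emptyset$ is not a polynomial. Lemma 6 then gives $0<\gamma_\emptyset=d_\emptyset$. In the particular case, $d_\emptyset=\deg h$. Moreover, $\partial_np+p\,\partial_nh$ has degree at least $\deg h$ for every nonzero $p\in x_n\mathbb R[x]$, so the hypothesis holds. □

When $\gamma>0$, the least order at which either error is at most $\varepsilon$ is therefore
$$r=\Big(\frac\gamma2+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

## 4. Normal and Gumbel probabilities

### 4.1. Normal distributions

For a normal density, $g$ is a positive constant and $h=-\frac12(x-\bar x)'A(x-\bar x)$, where $A$ is the inverse covariance matrix. By Theorem 1(iv), $\gamma=2$ for all affine limits. On boxes containing the origin, we can also identify the exponential factor.

**Theorem 2.** *Let $ge^h$ be a normal density, and let $\Omega=\prod_k[b_k^-,b_k^+]$ be a box with $0\in\Omega$. Put*
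$$\ell_k=\frac{b_k^+-b_k^-}4,\qquad \tau=\max_{1\le k\le n}\ \ell_k\Big(\tfrac12A_{kk}\ell_k+\sum_{i<k}|A_{ik}|\ell_i\Big).$$
*Then each of $\varepsilon_r^l$ and $\varepsilon_r^u$ equals*
$$\Big(\frac{e\tau}r\Big)^r\exp\big(O(r^{3/4}\log r)\big).$$

**Proof.** Let $\tilde x_i$ be $x_i$ rescaled affinely to $[-1,1]$, and let $T_\alpha=\prod_iT_{\alpha_i}(\tilde x_i)$ be the products of Chebyshev polynomials. Expand $u_s=\sum_\alpha a_{s,\alpha}T_\alpha$ and put
$$G_j=\sum_s\sum_{|\alpha|=j}|a_{s,\alpha}|,\qquad \Phi(t)=\sum_jG_jt^j .$$
Write $|\cdot|_\infty$ for the maximum norm on $\Omega_k$. Each Chebyshev coefficient of a function $q$ is at most $2^n|q|_\infty$ in absolute value.

*Step 1: $\log\Phi(t)=\tau t^2+O(t)$.* Let $\beta_{k+1},\dots,\beta_n$ be the endpoints selected by the node $s$. By (5),
$$u_s(x[k])=\pm g\int_0^{x_k}\!\int_0^{\beta_{k+1}}\!\cdots\int_0^{\beta_n}e^{E}\,dy_n\cdots dy_k,$$
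where $E=h(x[k-1],y_k,\dots,y_n)-h(x[k],\beta_{k+1},\dots,\beta_n)$. Along the straight segments of integration,
$$E=\tfrac12A_{kk}(x_k^2-y_k^2)+(x_k-y_k)\sum_{i<k}A_{ik}x_i+O(1+|x[k]|). \tag{13}$$

On the ellipses $\tilde x_i=\frac12(z_i+z_i^{-1})$ with $|z_i|=t$, we have $|x_i|\le\ell_it+O(1)$. Since $y_k/x_k\in[0,1]$, (13) gives $|u_s|\le\exp(\tau t^2+O(t))$ there. Cauchy's estimate gives
$$|a_{s,\alpha}|\le t^{-|\alpha|}\exp(\tau t^2+O(t)).$$
Using this with $t+1$ in place of $t$ and summing over $\alpha$ proves the upper bound for $\Phi(t)$.

For the lower bound, choose $k$ attaining $\tau$ and a node of level $k$ with all $\beta_i\ne0$. Take the real point $\tilde x_i=\pm\frac12(t+t^{-1})$, with the sign $+$ for $i=k$ and the sign of $A_{ik}$ for $i<k$ (either sign if $A_{ik}=0$). The integrand is positive, and by (13) the part $0\le y_k\le1$ already gives $|u_s|\ge\exp(\tau t^2-O(t))$. At this point $|T_\alpha|\le t^{|\alpha|}$, so $|u_s|\le\Phi(t)$.

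*Step 2: upper bound on the errors.* Let $L$ be feasible. Telescoping the identity $1-T_j^2=(1-\tilde x^2)U_{j-1}^2$, where $U_{j-1}$ is the Chebyshev polynomial of the second kind, gives $L_s(T_\beta^2)\le L_s(1)$ for $|\beta|\le r$.

If $|\alpha|\le2r$, write $\alpha=\beta+\beta'$ with $|\beta|,|\beta'|\le r$ and with supports sharing at most one index. Then either $T_\alpha=T_\beta T_{\beta'}$, or $T_\alpha=2T_\beta T_{\beta'}-T_{\alpha'}$ with $|\alpha'|<|\alpha|$. By Cauchy–Schwarz and induction, $|L_s(T_\alpha)|\le(2|\alpha|+1)L_s(1)$. With the mass bound of Lemma 3, this yields
$$|L_s(q)|\le Cr^{n+1}|q|_\infty\qquad(\deg q\le2r).$$

Let $q_s=\sum_{|\alpha|\le2r-2}a_{s,\alpha}T_\alpha$ and $p_s=q_s-q_s|_{x_k=0}$, so that $p_s\in V_{s,r}$. Since $u_s$ vanishes on $x_k=0$,
$$v_s=(u_s-q_s)-(u_s-q_s)|_{x_k=0}.$$
As $0\in\Omega$ and $|\partial_kT_\alpha|_\infty\le C|\alpha|^2$, (7) gives $|e_s|_\infty\le C\sum_{j>2r-2}j^2G_j$. Apply Lemma 2(a) and Step 1 with $t^2=r/\tau$. Both errors are at most
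$$Cr^{n+3}t^{-(2r-2)}\Phi(t)=(e\tau/r)^r\exp(O(\sqrt r)).$$

*Step 3: lower bound on the errors.* By Markov's inequality, a nonnegative polynomial of degree at most $2r$ on $\Omega_k$ is at least half its maximum on a sub-box with sides $1/(Cr^2)$. So Lemma 2(b) applies with $\mathcal N=|\cdot|_\infty$ and $K=Cr^{2n}$.

Since $0\in\Omega$, each $S_s$ is bounded in the maximum norm, and (8) gives $|v_s|_\infty\le C\sum_{s'}|e_{s'}|_\infty$. By (4), the numbers $a_{s,\alpha}$ with $|\alpha|>2r+1$ are Chebyshev coefficients of $v_s$. Hence
$$\min(\varepsilon_r^l,\varepsilon_r^u)\ge\frac{G_j}{Cr^{2n}j^n}\qquad\text{for every }j>2r+1. \tag{14}$$

It remains to find a large $G_j$ with $j$ just above $2r+1$. Put $j_t=2\tau t^2$ and $\eta=t^{-1/2}$. For a constant $\Lambda$, Step 1 gives
$$\sum_{\pm(j-j_t)\ge\Lambda t^{3/2}}G_jt^j\le e^{\mp\eta j_t-\Lambda t}\,\Phi(te^{\pm\eta})\le\exp(\tau t^2-\Lambda t+Ct),$$
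with $C$ independent of $\Lambda$. Here we used $\tau t^2(e^{\pm2\eta}-1\mp2\eta)=O(t)$.

Fix $\Lambda$ so large that these two sums total at most $\Phi(t)/2$ for large $t$. Then some $j$ with $|j-j_t|<\Lambda t^{3/2}$ satisfies
$$G_j\ge t^{-j}\exp(\tau t^2-O(t)).$$
Choose $t$ with $j_t-\Lambda t^{3/2}=2r+1$. Then $j>2r+1$, $j=2r+O(r^{3/4})$ and $\tau t^2=r+O(r^{3/4})$. Therefore $G_j\ge(e\tau/r)^r\exp(-O(r^{3/4}\log r))$, and (14) finishes the proof. □

For example, take the standard normal distribution on $[-1,1]^n$. Then $\tau=1/8$ for every $n$, and both errors are $((e+o(1))/(8r))^r$.

Further integrations by parts cannot improve the leading factor $r^{-r}$ for normal probabilities. The functional $\lambda(q)=\int_{\mathbb R^n}qe^h\,dx$ annihilates $\partial_ip+p\,\partial_ih$ for all $i$ and all polynomials $p$. It satisfies $\lambda(g)=1$, and $|\lambda(q)|\le C^rr^r\|q\|$ for $\deg q\le2r$. As in Lemma 3, the functionals $L_\emptyset^*\pm C^{-r}r^{-r}\lambda$ satisfy (3a) for a suitable $C$. They also preserve every valid relation that expresses $L_\emptyset(\partial_ip+p\,\partial_ih)$ through boundary terms.

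### 4.2. Gumbel's distribution

The other example in [2] has $\Omega=\{0\le x\le y\le1\}$ and
$$g=(1+\vartheta x)(1+\vartheta y)-\vartheta,\qquad h=-x-y-\vartheta xy .$$
Take $0<\vartheta\le1$ and $(x_1,x_2)=(x,y)$. A polynomial solution of $\mathcal D_\emptyset p=g$ divisible by $y$ must have the form $p=y\,a(x)$. Comparing coefficients gives both $a=-\vartheta$ and $a=1+\vartheta x-\vartheta$, which is impossible. By Theorem 1, $\gamma=2$, and both errors are $r^{-r}e^{O(r)}$.

Here, unlike in the normal case, the lower bound depends on the restriction $\alpha_k\ge1$ made in [2]. The polynomials $p_\emptyset=-(1+\vartheta y)$, $p_+=1$ and $p_-=-\frac12$ have zero residuals. If the relations (2) with $\alpha_k=0$ are added, the relaxation is therefore exact for this example.
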